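# On the Sample Complexity of Cancer Pathway Identification under Patient-Specific Mutation Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutations in the genes of a cancer pathway tend to be mutually exclusive, and Vandin, Raphael, and Upfal bounded the number of samples needed to identify a pathway from this pattern. Their analysis gives every patient the same passenger mutation rates. In real cohorts the rates vary, and the variation can both imitate exclusivity and conceal it. We ask whether a pathway can be identified when each patient has an unknown rate for each gene, with no model relating these rates.

We show that it can, without estimating the rates. Suppose that all passenger rates are at most 1/2, that more than half of the patients carry a driver mutation in the pathway, and that the passenger rate of each pathway gene is small and at most $\Lambda$ times its driver frequency. A pathway of $k$ genes among $n$, with smallest driver frequency $f^*$, is then recovered exactly in polynomial time from $O((k^t+1/f^*)\log n)$ samples. The exponent is $t=2$ for $\Lambda<2$, a range that includes the assumption of Vandin et al. It jumps to 3 at $\Lambda=2$ and then grows like $\Lambda/2$, at thresholds governed by the zeros of the Laguerre polynomials. For every $\Lambda$ other than the thresholds themselves, the exponent is optimal among statistical query algorithms that make polynomially many queries.

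**Key words:** cancer pathways, confounding, exclusivity, moment problem, statistical queries.

## 1. INTRODUCTION

A tumor usually needs only one driver mutation to perturb a pathway, so pathways can be sought as sets of genes with mutually exclusive mutations. Vandin et al. (2016) studied how many samples this search requires. They analyzed two methods: an integer linear program (ILP) that finds the set most often containing exactly one mutation, and a polynomial time algorithm that selects genes with negative covariances.

One of their reasons for using exclusivity is that background mutation rates differ between patients and are hard to estimate. In their model, however, each gene has a single passenger rate shared by all patients. The difference matters in practice (van de Haar et al., 2019). Passengers typical of different subtypes appear exclusive, and variation in the mutation burden makes the genes of a true pathway appear to co-occur. In section 3 we give examples in which both methods fail with unlimited data.

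The standard remedy is to estimate the rates. The tests WExT (Leiserson et al., 2016), DISCOVER (Canisius et al., 2016), and WeSME (Kim et al., 2017) use sample-dependent mutation probabilities, typically fitted to the mutation counts of genes and samples. They assess a given set of genes relative to the fitted values. If the rates are unrestricted, there is one unknown for each observed bit, and no such fit is possible. To our knowledge, it has not been asked whether the pathway remains identifiable in this case.

### 1.1. Contributions

We answer this question and determine the cost in samples.

Our first result rests on a factorization. The generating function of the number of mutations in a set of genes has a zero whose position is determined by the drivers and is almost unaffected by the passengers. This zero yields a statistic whose mean is positive for pathway genes and nonpositive for all others, however the rates are distributed. With exhaustive search, $O(\log n/f^*)$ samples suffice (section 2.2).

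We then replace exhaustive search with polynomial time algorithms. When passenger rates in the pathway do not exceed driver frequencies, as Vandin et al. assume, we use $m=O((k^2+1/f^*)\log n)$ samples and $O(n^2m+n^3)$ time (section 2.4). For comparison, the proof of their Theorem 7 gives a bound of order $k\log(n/k)/f^*$, where $f^*\le 1/k$. For $n\ge k^2$ our bound is never of larger order, and it is smaller by a factor of up to $k$ when some drivers are rare. For larger passenger rates we determine the exponent of $k$, with a statistical query lower bound (section 2.3) and a matching algorithm (section 2.5).

Several of our tools have precedents. Eliminating individual-specific parameters through a moment condition is the idea of functional differencing (Bonhomme, 2012). Section 2.4 uses a perceptron-type argument, and section 2.5 uses an energy increment as in weak regularity (Frieze and Kannan, 1999). The lower bound combines the average correlation method of Feldman et al. (2017) with moment matching, as in Diakonikolas et al. (2017). Its case $t=2$ parallels the $k$ versus $k^2$ gap for negatively correlated sparse PCA (Brennan and Bresler, 2020).

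## 2. METHODS AND ALGORITHMS

### 2.1. Model

There are $n$ genes, and the pathway $\mathcal P$ contains at most $k$ of them. Each $g\in\mathcal P$ has a driver frequency $f_g\ge f^*>0$, and $f=\sum_g f_g\le1$. We set $f_g=0$ for $g\notin\mathcal P$, and we may assume $k\le 1/f^*$. Samples are independent, and each is produced in three steps:

1. a vector of rates $p=(p_g)$ is drawn from an unknown distribution $\nu$ on $[0,1]^n$;
2. independently of $p$, gene $g$ is chosen as the driver with probability $f_g$, and no driver is chosen with probability $1-f$;
3. the driver is mutated, and every other gene $g$ is mutated independently with probability $p_g$.

We observe only the mutation indicators $x_g$. When $\nu$ is a point mass, this is the model analyzed in section 2.5 of Vandin et al. (2016).

Fix constants $c\in(0,1/2]$ and $\Lambda>0$, and let $K=\Lambda+1$, $H=2K$, and $\eta=c/(10K)$. We assume that, almost surely:

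- **(A1)** $p_g\le 1/2$ for all $g$, and $f\ge 1/2+c$;
- **(A2)** $p_g\le\Lambda f_g$ for $g\in\mathcal P$;
- **(A3)** $p_g\le\eta$ for $g\in\mathcal P$.

The first two conditions, with $\Lambda=1$, are patient-specific versions of assumptions of Vandin et al. The third follows from the second when all $f_g$ are small. Otherwise $\nu$ is arbitrary. The algorithms know $c,\Lambda,k,f^*$. Implicit constants depend only on $c$, $\Lambda$, and the exponent $t$.

For a set $S$ we write $X_S=\sum_{g\in S}x_g$, $x_S=\prod_{g\in S}x_g$, and $f(S)=\sum_{g\in S}f_g$. Sums and products of other quantities are written in the same way as $f(S)$ and $x_S$. Conditioning on the driver gives

$$\mathbf E[x_S\mid p]=p_S+\sum_{i\in S}f_i(1-p_i)\,p_{S\setminus i}.\tag{1}$$

Hence (A2) alone implies

$$\mathbf E[x_Sx_i\mid p]\le Kf_i\,\mathbf E[x_S\mid p]\qquad(i\in\mathcal P\setminus S).\tag{2}$$

**Definition 1** (Feldman et al., 2017). *Let $\phi$ be a $[0,1]$-valued function of a sample, with mean $\pi$. An $M$-estimate of $\pi$ is any number within $\max\{1/M,\sqrt{\pi(1-\pi)/M}\}$ of $\pi$. A statistical query algorithm sees the data only through such estimates (the oracle VSTAT$(M)$).*

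By Bernstein's inequality, $O(M\log(q/\delta))$ samples provide $M$-estimates for $q$ given functions with probability at least $1-\delta$. Our algorithms request estimates in a bounded number of rounds, and each round uses fresh samples.

Every algorithm begins with $M$-estimates $u_g$ of $\mu_g=\mathbf E x_g$, where $M$ is a large multiple of $1/f^*$. Genes with $u_g<f^*/2$ are ignored from then on. No pathway gene is lost, and the remaining genes satisfy $\mu_g/2\le u_g\le2\mu_g$. Let $z_g=x_g/u_g$. By (2), for $i\in\mathcal P\setminus S$,

$$f_i/2\le u_i\le Hf_i,\qquad \mathbf E[z_Sz_i\mid p]\le H\,\mathbf E[z_S\mid p].\tag{3}$$

In particular, $u(\mathcal P)\le H$.

### 2.2. Upper bound on the sample size

For a set $N$ and $1\le w<2$, let $G_N(w)=\mathbf E(1-w)^{X_N}$, with $0^0=1$. Conditioning on the driver gives the factorization

$$\mathbf E[(1-w)^{X_N}\mid p]=\Phi_N\,(1-s_N),\tag{4}$$

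where

$$\Phi_N=\prod_{i\in N}(1-wp_i),\qquad s_N=w\sum_{i\in N}f_i\,\frac{1-p_i}{1-wp_i}.$$

The factor $\Phi_N$ may vary greatly between patients, but it is always positive. The other factor vanishes near $w=1/f(N)$ for every patient. Algorithm 1 locates such a zero and tests each gene just beyond it. It needs a family of candidate sets, one of which carries more than half of the driver probability.

**Algorithm 1: TestAtZero**

**Data:** a family $\mathcal F$ of sets with $\mu(N)\le C_0$, for a constant $C_0$. Let $b=e^{-4C_0/c}$.
**Result:** a set of genes.

1. For all $N\in\mathcal F$ and all $w$ in a grid of $[1,2/(1+c)]$ with spacing at most $\eta b/(4C_0)$, estimate $G_N(w)$ to within $\eta b/4$. Choose the pair $(N,w)$ whose estimate is closest to 0.
2. Replace $w$ by $(1+4\eta)w$.
3. For each $g$, estimate $I_g=\mathbf E[x_g(1-w)^{X_{N\setminus g}}]$ to within $bu_g/(8H)$. Return the genes whose estimate exceeds $bu_g/(4H)$.

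**Theorem 1.** *If some $N\in\mathcal F$ has $f(N)\ge(1+c)/2$, then Algorithm 1 returns $\mathcal P$. Step 1 needs $O(|\mathcal F|)$ estimates with $M=O(1)$, and step 3 needs $O(n)$ estimates with $M=O(1/f^*)$. Here the constants also depend on $C_0$.*

**Proof.** Since $\eta\le c/10$, all values of $w$ that are used lie in $[1,2/(1+c/2)]$. In this range (A1) gives $wp_i/(1-wp_i)\le4p_i/c$, and so $1-wp_i\ge e^{-4p_i/c}$. As $\mathbf Ep_i\le\mu_i$, Jensen's inequality gives $\mathbf E\Phi_N\ge b$ for all $N\in\mathcal F$. By (A3),

$$wf(N)\le s_N\le(1+2\eta)\,wf(N).\tag{5}$$

Suppose $f(N)\ge(1+c)/2$. Then $G_N(1)\ge0$, while $G_N(2/(1+c))\le0$ by (4) and (5). Thus $G_N$ has a zero in the interval. Since $|G_N'|\le\mathbf EX_N\le C_0$, some estimate in step 1 is at most $\eta b/2$ in absolute value.

The chosen pair therefore satisfies $|G_N(w)|\le\eta b\le\eta\,\mathbf E\Phi_N$. By (4), the mean of $s_N$ weighted by $\Phi_N$ is within $\eta$ of 1. Then (5) gives

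$$\frac{1-\eta}{1+2\eta}\le wf(N)\le1+\eta.$$

After step 2, (5) and $\eta\le1/20$ imply that $1\le s_N\le1+8\eta$ for almost every $p$.

Separating the case in which $g$ is the driver, we obtain

$$I_g=\mathbf E\Big[\Phi_{N\setminus g}\big(f_g+p_g(1-f_g-s_{N\setminus g})\big)\Big].$$

If $g\notin\mathcal P$, the inner expression equals $p_g(1-s_N)$, so $I_g\le0$. If $g\in\mathcal P$, it is at least

$$f_g(1-p_g)-8\eta p_g\ \ge\ f_g(1-\eta-8\Lambda\eta)\ \ge\ f_g/2.$$

Since $\Phi_{N\setminus g}\ge\Phi_N$, we get $I_g\ge bf_g/2\ge bu_g/(2H)$. Step 3 thus classifies every gene correctly.

All the functions used take values in $[-1,1]$, and we estimate their positive and negative parts. In step 3 these parts have mean at most $2u_g$, and $u_g\ge f^*/2$. Hence $M=O(1/f^*)$ suffices. ■

Taking for $\mathcal F$ all sets of at most $k$ genes with $u(N)\le H$, we have the following.

**Corollary 1.** *With exhaustive search, $O(\log(n/\delta)/f^*)$ samples identify $\mathcal P$ with probability at least $1-\delta$.*

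### 2.3. Lower bound for statistical query algorithms

Drivers reduce the variability of the number of mutations in $\mathcal P$, and varying rates increase it. The two effects cancel when the total passenger rate of $\mathcal P$, divided by $f$, has the moments of a constant minus a standard exponential variable. Bounded rates can match only finitely many of these moments.

**Definition 2.** *Let $\ell_t$ be the infimum of the lengths of intervals that support a random variable $Y$ with $\mathbf EY^j=j!$ for $j=1,\dots,t$.*

**Lemma 1.** *Let $t\ge2$ and $\Lambda>\ell_{t-1}$. For large $k$ there is an instance satisfying (A1)–(A3), with $|\mathcal P|=k$ and $f_g=1/k$ on $\mathcal P$, such that:*

- *all genes have the same frequency $\mu$, and the genes outside $\mathcal P$ have the constant rate $\mu$;*
- *in each sample, the genes of $\mathcal P$ share a common rate;*
- *any $t-1$ genes are independent.*

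**Proof.** Choose $Y$ with $\mathbf EY^j=j!$ for $j<t$, supported in the interior of an interval $[y_0,y_1]$ of length $\Lambda$. Note that $y_1>\mathbf EY=1$.

We claim that $(j!)_{1\le j<t}$ is an interior point of the convex set of moment vectors of distributions on $[y_0,y_1]$. Otherwise a supporting hyperplane gives a nonzero polynomial of degree less than $t$ that is nonnegative on the interval and has mean zero at $Y$. Every support point of $Y$ is then a multiple root of this polynomial. So $\prod_{a\in\operatorname{supp}Y}(y-a)^2$ has degree less than $t$. Its mean is zero at $Y$, and hence also at a standard exponential variable $Z$, which is impossible.

Let $\alpha=1/k$. The moments of $(e^{\alpha Z}-1)/\alpha$ tend to those of $Z$ as $k\to\infty$. For large $k$, some $Y'$ with values in $[y_0,y_1]$ therefore shares its first $t-1$ moments. This means that

$$\mathbf E(1+\alpha Y')^j=\mathbf Ee^{j\alpha Z}=\frac1{1-j\alpha}\qquad(j<t).$$

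Give the pathway genes the rate $p=\alpha(y_1-Y')/(1+\alpha y_1)\in[0,\Lambda\alpha]$. Give the other genes the rate $\mu=\alpha y_1/(1+\alpha y_1)$. Any $j<t$ pathway genes are all unmutated with probability $(1-j\alpha)\mathbf E(1-p)^j=(1-\mu)^j$, which proves independence. Conditions (A1) and (A3) hold for large $k$. ■

**Theorem 2.** *Let $t\ge2$ and $\Lambda>\ell_{t-1}$, and take the instance of Lemma 1 with $\mathcal P$ a uniformly random $k$-set. Let $C_1=e^{8K^2}$, and let $1\le d\le k$ be an integer. If $M\le(k/d)^t/(4C_1)$, there is a valid oracle for which any algorithm using $q$ $M$-estimates returns $\mathcal P$ with probability at most*

$$q\,k^t\,(k^2/n)^d+\binom nk^{-1}.$$

*In particular, for $n\ge k^3$, success with polynomially many queries requires $M=\Omega(k^t)$.*

**Proof.** Let $\mathcal D_0$ be the product distribution with all frequencies equal to $\mu$, and let $L_{\mathcal P}$ be the density of a sample with respect to $\mathcal D_0$. We expand $L_{\mathcal P}$ in the orthonormal basis $\prod_{i\in S}(x_i-\mu)/\sqrt{\mu(1-\mu)}$. The coefficient of a nonempty $S$ vanishes unless $S\subseteq\mathcal P$ and $|S|\ge t$. For such a set of size $l$, it is

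$$\rho_l=\frac{\mathbf E\big[(1-l\alpha)(p-\mu)^l+l\alpha(1-\mu)(p-\mu)^{l-1}\big]}{(\mu(1-\mu))^{l/2}}.$$

Since $|p-\mu|\le K\alpha$ and $\mu(1-\mu)\ge\alpha/2$, we have $\rho_l^2\le(8K^2\alpha)^l$. If $|\mathcal P\cap\mathcal P'|=j$, it follows that

$$0\le\langle L_{\mathcal P}-1,L_{\mathcal P'}-1\rangle=\sum_{l\ge t}\binom jl\rho_l^2\le C_1(j/k)^t.$$

Fix a nonconstant query $\phi$ with mean $\pi$ under $\mathcal D_0$. Call $\mathcal P$ *exposed* if $\pi$ is not an $M$-estimate of the true mean $\pi'$. In that case

$$\pi(1-\pi)\le\pi'(1-\pi')+|\pi-\pi'|\le2M(\pi-\pi')^2.$$

Let $\beta$ be the fraction of exposed sets. We have $\pi'-\pi=\langle\phi-\pi,L_{\mathcal P}-1\rangle$ and $\|\phi-\pi\|^2\le\pi(1-\pi)$. Also, a random $k$-set meets a fixed one in at least $d$ genes with probability at most $(k^2/n)^d$. Summing over the exposed sets with the signs of $\pi'-\pi$ and applying the Cauchy–Schwarz inequality, we get

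$$\frac{\beta^2}{2M}\le C_1\Big(\beta^2(d/k)^t+\beta(k^2/n)^d\Big).$$

Hence $\beta\le4MC_1(k^2/n)^d\le k^t(k^2/n)^d$.

Let the oracle answer $\pi$ whenever this is valid. Fix the random choices of the algorithm, and consider its run on the answers given by $\mathcal D_0$. The actual run is the same unless one of these $q$ queries exposes $\mathcal P$. A union bound gives the first claim. For $q\le n^a$ with $a$ an integer, take $d=3a+t+3$. ■

### 2.4. An algorithm based on pairs of genes

By Theorem 1, it remains to construct the family $\mathcal F$ efficiently. Both of our constructions begin with the same screening step.

Call $g$ *frequent* if $u_g\ge c/(8k)$. By (3), the pathway genes that are not frequent carry driver probability at most $c/4$. For a set $S$ of at most $t$ frequent genes, let $Q(S)=\mathbf Ez_S$. Since $u_S\ge(c/8k)^t$, for any constant $\xi\le1/10$, estimates with $M=O(k^t)$ give a table $\hat Q$ with

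$$|\hat Q(S)-Q(S)|\le\xi\,(1+Q(S)).\tag{6}$$

Keep the frequent genes with $\hat Q(\{g\})\le2H$. Call a kept gene $g$ *tame* if $\hat Q(\{g,g'\})\le4H^2$ for every other kept gene $g'$. Let $Y_N=X_N/u(N)$.

**Lemma 2.** *Assume (3) and (6). Every frequent pathway gene is tame. Distinct tame genes satisfy $Q(\{g\})\le3H$ and $Q(\{g,g'\})\le5H^2$. Every set $N$ of tame genes with $u(N)\ge1$ satisfies $\mathbf EY_N^2\le9H^2$.*

**Proof.** By (6), all kept genes have $Q(\{g\})\le3H$, and tame pairs have $Q(\{g,g'\})\le5H^2$. For a frequent $i\in\mathcal P$ and a kept $g\ne i$, (3) gives $Q(\{i\})\le H$ and $Q(\{i,g\})\le3H^2$. So $i$ is tame by (6). Finally, expanding the square gives $\mathbf EY_N^2\le5H^2+3H/u(N)$. ■

In the rest of this section $\Lambda=1$ and $t=2$, so $H=4$. For distinct tame genes, let $\hat\Gamma_{gg'}=\hat Q(\{g,g'\})-\hat Q(\{g\})\hat Q(\{g'\})$. This is within $O(\xi)$ of $\operatorname{Cov}(z_g,z_{g'})$.

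Algorithm 2 lists the genes that are negatively correlated with a gene $i$. If the list is too large, its mutation count reflects the patient's rates, and we use that count to correct the correlations. Let $\theta=1/28800$, and let $U\ge1000$ be a large constant.

**Algorithm 2: CandidatesFromPairs**

**Data:** the table $\hat\Gamma$.
**Result:** a family $\mathcal F$.

For each tame $i$, set $y_g\leftarrow\hat\Gamma_{ig}$ for all tame $g\ne i$, and repeat at most $1+200/\theta$ times:

1. Set $N\leftarrow\{g:y_g\le-1/50\}$.
2. If $u(N)\le U$, add $N\cup\{i\}$ to $\mathcal F$ and move to the next $i$.
3. Otherwise, set $y_g\leftarrow y_g+\theta\sum_{g'\in N\setminus g}u_{g'}\hat\Gamma_{g'g}/u(N)$ for all $g$.

**Theorem 3.** *Let $\Lambda=1$. Algorithm 2 followed by Algorithm 1 identifies $\mathcal P$ with probability at least $1-\delta$, from $m=O((k^2+1/f^*)\log(n/\delta))$ samples and in time $O(n^2m+n^3)$.*

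**Proof.** Let $\psi_g=\mathbf E[z_g\mid p]-\mathbf Ez_g$, viewed as a vector in $L^2(\nu)$. By (1), for $g\ne g'$,

$$\operatorname{Cov}(z_g,z_{g'})=\langle\psi_g,\psi_{g'}\rangle-a_{gg'},\qquad a_{gg'}=\frac{f_gf_{g'}}{u_gu_{g'}}\,\mathbf E[(1-p_g)(1-p_{g'})].$$

For pathway genes, $f_g/u_g\in[1/4,2]$. Moreover, $\|\psi_g\|\le f_g/(2u_g)\le1$ by (A2), and $a_{gg'}\ge0.95\,f_gf_{g'}/(u_gu_{g'})$ by (A3).

Consider the run for a frequent $i\in\mathcal P$. Start with $\psi=\psi_i$, and at each update add $\theta\psi_N$, where $\psi_N=\sum_{g\in N}u_g\psi_g/u(N)$. We have $u_g\|\psi_g\|^2\le\mathbf Ez_g\le2$ and $\sum_{g'\neq g}u_{g'}a_{g'g}\le2$. So the increment of $y_g$ differs from $\theta\langle\psi_N,\psi_g\rangle$ by $O(\xi+1/U)$. The number of updates is bounded, so we can choose $\xi$ and $U$ such that, throughout the run,

$$|y_g-\langle\psi,\psi_g\rangle+a_{ig}|\le1/100.$$

Assume inductively that $\|\psi\|\le\|\psi_i\|$. Every frequent $g\in\mathcal P\setminus i$ then satisfies

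$$y_g\le\Big(\frac14-0.95\Big)\frac{f_if_g}{u_iu_g}+\frac1{100}<-\frac1{50},$$

and so belongs to $N$.

Suppose that $u(N)>U$. The genes of $N\setminus\mathcal P$ have $\langle\psi,\psi_g\rangle\le-1/100$. Those of $N\cap\mathcal P$ have $\langle\psi,\psi_g\rangle\le1$, and they account for at most a fraction $4/U$ of $u(N)$. Hence $\langle\psi,\psi_N\rangle\le-1/200$. By Lemma 2, $\|\psi_N\|^2\le\mathbf EY_N^2\le144$. Therefore

$$\|\psi+\theta\psi_N\|^2\le\|\psi\|^2-\theta/200.$$

This maintains the induction and shows that there are at most $200/\theta$ updates.

The set added to $\mathcal F$ thus contains all frequent pathway genes, so its driver probability is at least $f-c/4$. The family has at most $n$ members, each with $\mu(N)\le2U+1$, and Theorem 1 applies. The table and Algorithm 1 take $O(n^2m)$ time, and each $i$ takes $O(n^2)$ time. ■

### 2.5. Polynomial time algorithm with the optimal exponent

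We now assume only that $\Lambda<\ell_t$. In this range, no distribution of rates can hide a substantial part of the pathway from statistics of order $t$. We write $(X)_j=X(X-1)\cdots(X-j+1)$.

**Lemma 3.** *There are constants $\gamma,\zeta_0\in(0,1)$ with the following property. Let $\nu$ satisfy (A2), and let $A\subseteq\mathcal P$ have $f(A)\ge c/4$ and $\max_{g\in A}f_g\le\zeta_0$. Then the moments $F_j=\mathbf E(X_A)_j$ satisfy $|F_{j+1}-F_jF_1|\ge\gamma$ for some $1\le j<t$.*

**Proof.** Let $\lambda=\sum_{i\in A}p_i/f(A)\in[0,\Lambda]$. Sum (1) over ordered $j$-tuples of distinct genes of $A$. Allowing repeated genes and dropping the factors $1-p_i$ changes the sum by $O(\zeta_0)$. So for $j\le t$,

$$F_j=f(A)^j\,h_j+O(\zeta_0),\qquad h_j=\mathbf E[\lambda^j+j\lambda^{j-1}].$$

Suppose that $h_{j+1}=h_jh_1$ for all $1\le j<t$. Then $h_j=h_1^j$ for $j\le t$, that is, $(1+s)\mathbf Ee^{s\lambda}=e^{sh_1}+O(s^{t+1})$ as $s\to0$. Replacing $s$ by $-s$ gives

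$$\mathbf Ee^{s(h_1-\lambda)}=\frac1{1-s}+O(s^{t+1}).$$

Thus $h_1-\lambda$ has moments $1!,\dots,t!$ and lies in an interval of length $\Lambda<\ell_t$, a contradiction.

The distributions on $[0,\Lambda]$ form a weakly compact set, so $\max_j|h_{j+1}-h_jh_1|$ has a positive minimum $\gamma_0$ over them. Take $\gamma=(c/4)^t\min\{\gamma_0,1\}/2$ and $\zeta_0$ small enough. ■

The difficulty is that many passengers may show the same correlations as the pathway. When this happens, we reweight the patients according to their number of mutations in the correlated genes. Let

$$\tau=\frac{\gamma}{12H^{t+1}},\qquad B=\frac{36H^{t+2}}\tau,\qquad D=\big\lceil tH^{2t}(8B/\tau)^2\big\rceil+1,$$

and for a set $N$ let

$$\varphi_N=\frac14+\frac{\min\{Y_N,B\}}{2B}\in\Big[\frac14,\frac34\Big].$$

A *weight* $W$ is a product of at most $D$ factors of the form $\varphi_N$ or $1-\varphi_N$, each with $u(N)>U$. Its *table* $\hat Q(S)$ is computed by substituting $M$-estimates into $\mathbf E[Wx_S]/(u_S\mathbf EW)$.

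For the analysis, let $W^\circ$ be $W$ evaluated with all pathway coordinates set to 0. Let $\mathbf E^\circ[\,\cdot\,]=\mathbf E[W^\circ\,\cdot\,]/\mathbf EW^\circ$.

**Lemma 4.** *Let $W$ be a weight.*

*(i) Under $\mathbf E^\circ$, samples follow the model with the same $\mathcal P$ and $f_g$, with rates that satisfy (A2), and with $p_g=x_g$ for $g\notin\mathcal P$. The law of $(p_i)_{i\in\mathcal P}$ has density at most $4^D$ with respect to its original law.*

*(ii) For any constant $\xi>0$, if $U$ and $M/k^t$ are sufficiently large constants, then the table satisfies (6) with $Q(S)=\mathbf E^\circ z_S$.*

**Proof.** (i) Replace $p_g$ by $x_g$ for $g\notin\mathcal P$. The new rate vector is still independent of the driver and generates the same samples. The function $W^\circ\in[4^{-D},1]$ depends only on this vector, so reweighting changes only its law.

(ii) Changing one coordinate changes each factor by at most $1/U$, so $|W-W^\circ|\le DX_{\mathcal P}/U$. By (2), for $|S|\le t$,

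$$\mathbf E[x_SX_{\mathcal P}]\le(t+K)\,\mathbf Ex_S\le(t+K)4^D\,\mathbf E[W^\circ x_S].$$

Hence $\mathbf E[Wx_S]$ equals $\mathbf E[W^\circ x_S]$ up to a relative error of $D(t+K)4^D/U$. This includes the case $S=\emptyset$. After division by $u_S$, the error of the $M$-estimate is $O(k^t/M+\sqrt{Q(S)k^t/M})$. Since $\mathbf EW\ge4^{-D}$, the claim follows. ■

The distribution in (i) need not satisfy (A1). However, (2), (3), Lemma 2, and Lemma 3 do not use (A1), so they all apply to it.

An *anchor system* consists of sets $T_{j,l}$ of $j$ frequent genes, for $1\le j<t$ and $1\le l\le r$. Let $R$ be their union, and let $V_j=\frac1r\sum_l z_{T_{j,l}}$. The constants $\xi,U,r,\zeta,J$ are chosen in this order in the proof below.

**Algorithm 3: CandidatesByReweighting**

**Data:** $M$-estimates with $M=O(k^t)$.
**Result:** a family $\mathcal F$.

For each anchor system, grow a tree of weights with root $W=1$. At each node $W$:

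1. Compute the table of $W$ and the genes that are tame for it.
2. For each tame $g\notin R$ and each $1\le j<t$, compute
$$\hat\Delta_j(g)=\frac1r\sum_l\Big(\hat Q(T_{j,l}\cup\{g\})-\hat Q(T_{j,l})\hat Q(\{g\})\Big).$$
3. For each $j$ and each sign $\sigma$, let $N=\{g:\sigma\hat\Delta_j(g)\ge2\tau\}$. If $u(N)\le U$, record $N$. Otherwise, if the node has depth less than $D$, create the children $W\varphi_N$ and $W(1-\varphi_N)$.

Record all singletons as well. Return all unions of at most $J$ recorded sets.

**Theorem 4.** *Let $\Lambda<\ell_t$. Algorithm 3 followed by Algorithm 1 identifies $\mathcal P$ from $n^{O(1)}$ $M$-estimates with $M=O(k^t+1/f^*)$. It therefore succeeds with probability at least $1-\delta$ from*

$$m=O\big((k^t+1/f^*)\log(n/\delta)\big)$$

*samples, in time polynomial in $n$ and $m$.*

**Proof.** Consider an anchor system with $R\subseteq\mathcal P$, and a node $W$ of its tree. For $g\notin R$, let $\Delta_j(g)=\operatorname{Cov}^\circ(V_j,z_g)$. By (3), the function $v_j=\mathbf E^\circ[V_j\mid p]$ lies in $[0,H^t]$. By (3) and Lemma 2, all entries of $Q$ used in step 2 are bounded by a constant. We choose $\xi$ so that $|\hat\Delta_j(g)-\Delta_j(g)|\le\tau$ for tame $g$. We then choose $U\ge2H$ large enough for Lemma 4.

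*Step 1: some node records all of its sets.* Suppose that the set $N$ for $(j,\sigma)$ has $u(N)>U$. Let $Y^\circ=X_{N\setminus\mathcal P}/u(N)$. Since $u(\mathcal P)\le H$,

$$\sigma\operatorname{Cov}^\circ(V_j,Y^\circ)\ge\tau(1-H/U)\ge\tau/2.$$

By Lemma 4(i), $Y^\circ$ is a function of $p$. So $V_j$ can be replaced by $v_j$ in its covariance with any function of $Y^\circ$. By Lemma 2, truncating $Y^\circ$ at $B$ changes the covariance by at most

$$H^t\,\mathbf E^\circ(Y^\circ-B)_+\le H^t\,\mathbf E^\circ Y_N^2/B\le\tau/4.$$

Therefore $|\operatorname{Cov}^\circ(V_j,\varphi_N^\circ)|\ge\tau/(8B)$.

Associate with each node the vector $(\mathbf E^\circ V_1,\dots,\mathbf E^\circ V_{t-1})$. The vector of $W$ is a convex combination of the vectors of the two children created for $N$. Each of these differs from it by at least $\tau/(8B)$ in coordinate $j$. So for one child the squared norm increases by at least $(\tau/8B)^2$. The squared norm never exceeds $tH^{2t}$, so this cannot happen $D$ times in succession. Hence at some node all sets are recorded.

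*Step 2: suitable anchors capture a constant amount of driver probability.* Let $A$ be a set of frequent pathway genes with $f(A)\ge c/4$ and $\max_{g\in A}f_g\le\zeta$, where $\zeta\le\min\{\zeta_0,c/(4t)\}$. Then $|A|\ge t$.

Draw each $T_{j,l}$ independently among the $j$-subsets $T$ of $A$, with probability $j!\,u_T/Z_j$. The normalizing constant satisfies $0<Z_j\le u(A)^j\le H^t$. The functions

$$\mathbf E[z_T\mid p]\qquad\text{and}\qquad\mathbf E[z_TX_{A\setminus T}\mid p]$$

are bounded by a constant and depend only on $(p_i)_{i\in\mathcal P}$. Their means over $T$ are $\mathbf E[(X_A)_j\mid p]/Z_j$ and $\mathbf E[(X_A)_{j+1}\mid p]/Z_j$. For each $p$, their averages over $r$ draws have variance $O(1/r)$. So for some anchor system all of these averages are within $O(r^{-1/2})$ of their means in $L^1(\nu)$.

Fix this anchor system, and take the node given by Step 1. By Lemma 4(i), the $L^1$ errors at this node are $O(4^Dr^{-1/2})$. By (2), omitting the genes of $R$ from $X_A$ or from $X_{A\setminus T}$ changes the expectations by $O(f(R))=O(r\zeta)$. With $F_j=\mathbf E^\circ(X_A)_j$, we obtain

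$$\sum_{g\in A\setminus R}u_g\Delta_j(g)=\operatorname{Cov}^\circ(V_j,X_{A\setminus R})=\frac{F_{j+1}-F_jF_1}{Z_j}+O\big(4^Dr^{-1/2}+r\zeta\big).$$

Choose $r$, and then $\zeta$, so that the error is at most $\gamma/(2H^t)$. By Lemma 3, for some $j$ the sum has absolute value at least $\gamma/(2H^t)$.

Genes with $|\Delta_j(g)|<3\tau$ contribute at most $3\tau H=\gamma/(4H^t)$ to this sum. By (3), $|\Delta_j(g)|\le H^t$ on $A\setminus R$. So the genes of $A\setminus R$ with $|\Delta_j(g)|\ge3\tau$ have total $u$ at least $\gamma/(4H^{2t})$. They are tame, and so each belongs to one of the two sets recorded for $j$. Since $f_g\ge u_g/H$, one of these sets satisfies

$$f(N\cap A)\ge\kappa:=\gamma/(8H^{2t+1}).$$

*Step 3: a bounded number of recorded sets suffice.* Begin with the singletons of the at most $1/\zeta$ genes with $f_g>\zeta$. While the uncovered frequent pathway genes have driver probability at least $c/4$, apply Step 2 to them and add the resulting set. This happens at most $1/\kappa$ times. With $J=\lceil1/\zeta+1/\kappa\rceil$, the family $\mathcal F$ therefore contains a set with

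$$f(N)\ge f-c/2\ge(1+c)/2.$$

Every member of $\mathcal F$ has $\mu(N)\le2UJ$, so Theorem 1 applies.

Finally, there are $n^{O(1)}$ anchor systems, each tree has $O(1)$ nodes, and $|\mathcal F|=n^{O(1)}$. All trees can be grown together in $D+1$ rounds. The bounds on samples and time follow. ■

## 3. RESULTS

In this section we evaluate the bounds and examine the assumptions. All of the results are analytical.

### 3.1. The exponent

Theorems 2 and 4 together give the following.

**Corollary 2.** *Let $\ell_{t-1}<\Lambda<\ell_t$, $n\ge k^3$, and $f^*=\Theta(1/k)$. The smallest $M$ for which polynomially many $M$-estimates identify the pathway is $\Theta(k^t)$.*

By contrast, exhaustive search needs only $O(k\log n)$ samples for every fixed $\Lambda$.

We now compute thresholds. Clearly $\ell_1=0$. A variable of variance 1 needs an interval of length at least 2, and the uniform distribution on $\{0,2\}$ has moments 1 and 2. So $\ell_2=2$.

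By Gauss quadrature (Szegő, 1975), a distribution on the zeros of the Laguerre polynomial $L_r$ matches the first $2r-1$ exponential moments. Conversely, let $Y$ match these moments, let $a$ be a zero of $L_r$, and let $P(y)=L_r(y)/(y-a)$. Then $\mathbf E[(Y-a)P(Y)^2]=0$ by orthogonality, and $\mathbf EP(Y)^2>0$. So $a$ lies in every interval that supports $Y$. Thus $\ell_{2r-1}$ is the distance between the extreme zeros of $L_r$. For example, $\ell_3=2\sqrt2$ and $\ell_5\approx5.87$.

The sequence $\ell_t$ is nondecreasing, and the extreme zeros of $L_r$ are $o(1)$ and $(4+o(1))r$ (Szegő, 1975). Hence $\ell_t\sim2t$.

| Range of $\Lambda$ | Optimal exponent of $k$ |
|---|---|
| $0<\Lambda<2$ | $2$ |
| $2<\Lambda<2\sqrt2$ | $3$ |
| $\Lambda\to\infty$ | $(1/2+o(1))\Lambda$ |

### 3.2. Examples

*The threshold $f=1/2$ is sharp.* Call a set of $k$ passengers a *decoy* if, in each sample, one of them is chosen uniformly to have rate 1/2 and the others have rate 0. A decoy has exactly the distribution of a pathway with $f_g=1/(2k)$ and no passenger mutations. If both are present, no amount of data reveals which one is the pathway.

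*Condition (A3) cannot be dropped.* Consider two instances on two genes.

- In the first, $\mathcal P=\{1\}$ and $f_1=3/5$. The rate vector is $(0,2/5)$ with probability 1/4 and $(1/2,0)$ otherwise.
- In the second, $\mathcal P=\{1,2\}$ and $(f_1,f_2)=(1/2,1/16)$. The rate vector is always $(1/2,1/25)$.

Both satisfy (A1) and (A2) with $\Lambda=1$ and $c=1/16$. In both, the events $x_1=0$, $x_2=0$, and $x_1=x_2=0$ have probabilities $0.25$, $0.9$, and $0.21$. The two distributions are therefore equal.

*The earlier methods fail under (A1)–(A3).* Take two equally likely subtypes, each with its own $k$ passengers, which have positive rate only in that subtype. Passengers of different subtypes have negative covariance. As $m\to\infty$, the covariance algorithm of Vandin et al. (2016) accepts all of them.

For the ILP, take a pathway with $f_g=p_g=0.6/k$ together with a decoy. As $k$ grows, the probability that the pathway has exactly one mutation tends to $0.84e^{-0.6}<0.47$. For the decoy this probability is 1/2, so with enough samples the ILP does not return the pathway. Theorem 3 recovers the pathway in both examples.

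## 4. CONCLUSION

A mutually exclusive pathway can be identified exactly even when passenger rates are specific to each patient and cannot be estimated. Below the bound of 1/2, the rates outside the pathway do not affect the order of our sample bounds. The cost of efficient identification is set by the rates inside the pathway, through a moment problem for the exponential distribution.

Our results have limitations. The lower bound concerns statistical query algorithms, and it does not match the upper bound when $\Lambda$ equals a threshold $\ell_t$. The constants are large, and the degree of the running time in Theorem 4 depends on $c$ and $\Lambda$. We have not tested the algorithms on cancer data. Natural extensions include applying the statistic $I_g$ to candidate sets produced by existing tools, and treating several pathways or drivers that depend on the rates.

## REFERENCES

Bonhomme, S. 2012. Functional differencing. *Econometrica* 80, 1337–1385.

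Brennan, M., and Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. *Proc. COLT 2020*.

Canisius, S., Martens, J.W.M., and Wessels, L.F.A. 2016. A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. *Genome Biol.* 17, 261.

Diakonikolas, I., Kane, D.M., and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS 2017*.

Feldman, V., Grigorescu, E., Reyzin, L., et al. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64, 8.

Frieze, A., and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Kim, Y.-A., Madan, S., and Przytycka, T.M. 2017. WeSME: Uncovering mutual exclusivity of cancer drivers and beyond. *Bioinformatics* 33, 814–821.

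Leiserson, M.D.M., Reyna, M.A., and Raphael, B.J. 2016. A weighted exact test for mutually exclusive mutations in cancer. *Bioinformatics* 32, i736–i745.

Szegő, G. 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

van de Haar, J., Canisius, S., Yu, M.K., et al. 2019. Identifying epistasis in cancer genomes: A delicate affair. *Cell* 177, 1375–1383.

Vandin, F., Raphael, B.J., and Upfal, E. 2016. On the sample complexity of cancer pathways identification. *J. Comput. Biol.* 23, 30–41.
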